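# How Many Substrings Can Be Most Significant? Sharp Exponents from Convex Hulls of Low-Dimensional Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant substring (MSS) of a string is the substring with the largest chi-square value under a null model. We determine, up to polylogarithmic factors and for every fixed alphabet size $k$, how many substrings must be retained to serve all null models at once.

Suppose the $n$ letters are independent, with probabilities that vary arbitrarily along the string but stay above a constant. For the worst such source, the expected number is
$$n^{\,2-(2/3)^{\lfloor (k-1)/2\rfloor}-(2/3)^{\lceil (k-1)/2\rceil}}.$$
This is $n^{8/9}$ for DNA. It is sublinear exactly when $k\le4$ and exceeds $n^{3/2}$ exactly when $k\ge8$. For arbitrary strings, we find the sharp exponent when an additive error $\Delta\ge1$ is allowed and the null probabilities are bounded below. For one fixed null model, we show that this accuracy takes $(n/\Delta)^{1-2^{1-k}}$ bits of memory in a single pass.

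The upper bounds come from one geometric theorem. It also shows that a set in $\mathbb R^k$ with covering numbers $O(r^{-a})$, for an integer $a$, has $\tilde O(\varepsilon^{-\gamma})$ points that approximate its convex hull within $\varepsilon$. Here $\gamma=a(1-2^{-(k-1)/a})$ if $a$ divides $k-1$, with linear interpolation in $k$ otherwise. This exponent is optimal. For $k>a+1$ it improves on both the covering bound and the classical bound of Dudley, Bronshteyn and Ivanov.

## 1. MOTIVATION

A stretch of a sequence is statistically significant when its composition is hard to explain by chance. Let $S$ be a string of length $n$ over $k\ge2$ letters. A *null model* is a distribution $P=(p_1,\dots,p_k)$ with positive entries. A substring $U$ with count vector $Y=Y(U)$ and length $|Y|=\sum_iY_i$ has the chi-square value
$$F_P(Y)=\sum_{i=1}^k\frac{Y_i^2}{p_i|Y|}-|Y|.\tag{1}$$
An MSS is a substring that attains the largest value, $X^2_{max}$.

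Sachan and Bhattacharya [18] find the MSS of a string drawn from the null model by scoring $O(n^{3/2})$ substrings and skipping the rest. Their skipping rule reflects the convexity of (1). In their applications, however, external events change the letter probabilities over time, and the null model is an estimate that may be revised. We ask how many substrings remain candidates in this situation.

Fix $0<\sigma<1/k$. A *noisy source* generates independent letters, where every letter has probability at least $\sigma$ at every position. The distributions at different positions are otherwise arbitrary. We study three problems, with an integer error $1\le\Delta\le n$.

PROBLEM 1 (EXACT CANDIDATES). *For a string from a noisy source, find few substrings that include an MSS for every null model.*

PROBLEM 2 (APPROXIMATE CANDIDATES). *For an arbitrary string, find few substrings that include one of value at least $X^2_{max}-\Delta$ for every null model with all $p_i\ge\sigma$.*

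PROBLEM 3 (ONE PASS). *For a fixed rational null model, estimate $X^2_{max}$ within $\Delta$ in one pass over an arbitrary string, using little memory.*

One formula answers all three. Split an integer $h\ge0$ into $a$ integers $h_1,\dots,h_a$ that differ by at most one, and put
$$\gamma_\kappa(a,h)=\sum_{j=1}^a\left(1-\kappa^{-h_j}\right).\tag{2}$$
The parameter $a$ is the number of free endpoints. Table 1 gives the answers, which are tight up to powers of $\log n$.

| Problem | Answer | $k=2$ | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| 1 | $n^{\gamma_{3/2}(2,k-1)}$ | 1/3 | 2/3 | 8/9 | 10/9 | 122/81 |
| 2 | $(n/\Delta)^{\gamma_2(2,k-1)}$ | 1/2 | 1 | 5/4 | 3/2 | 29/16 |
| 3 | $(n/\Delta)^{\gamma_2(1,k-1)}$ | 1/2 | 3/4 | 7/8 | 15/16 | 127/128 |

Table 1: Exponents for the worst source (Problem 1) or the worst string (Problems 2 and 3).

The exact candidates serve every convex statistic, including the likelihood ratio. The lower bounds already hold for chi-square. They concern candidates and memory, and do not limit the running time for a single known null model.

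Section 2 reviews earlier work, and Section 3 proves the geometric theorem. Section 4 gives a pruning algorithm. Section 5 solves Problems 1 and 2. Section 6 treats general scan regions and Problem 3, and Section 7 concludes.

## 2. RELATED WORK

Dutta and Bhattacharya [10] proposed heuristics for the MSS, and [18] gave the $O(n^{3/2})$ analysis under the null model. Bernholt, Eisenbrand and Hofmeister [7] used planar convex hulls to optimize scores over substrings. Agarwal, Phillips and Venkatasubramanian [1] approximated convex spatial scan statistics by linear ones.

Exact candidates correspond to vertices of the hull of all count vectors. Andrews' theorem on lattice polytopes [3] bounds their number by $O(n^{k(k-1)/(k+1)})$. This is $n^{2/3}$ for $k=2$ and $n^{3/2}$ for $k=3$. For $k\ge4$ it is weaker than the trivial $n^2$.

Online changepoint methods [16, 17] store the hull of the prefix sums, which has polylogarithmic expected size for i.i.d. continuous data. For a scalar walk with curved drift, the order $n^{1/3}$ is familiar from isotonic regression [11, 15]. Problem 1 has two free endpoints, any dimension and arbitrary drift.

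A convex body of unit diameter in $\mathbb R^k$ can be approximated within $\varepsilon$ using $O(\varepsilon^{-(k-1)/2})$ facets [9] or vertices [8]. Sharper bounds are known for thin bodies [4], but even a curve can have a fat hull. We know of no earlier sharp bound in terms of the dimension of the generating set.

Several of our tools are borrowed. Balancing area on a convex surface against area in the space of normals is classical [4, 5, 9]. Deleting independent sets in rounds is due to Kirkpatrick [13], and merging hull approximations in a stream appears in [2]. That noise separates a winner from its competitors is a theme of smoothed analysis [6]. The new steps are Lemma 2 and its use to remove $a$ dimensions at a time.

## 3. DEFINITIONS AND OBSERVATIONS

Positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $k,a,H,\sigma$ and, in Problem 3, $P$. The notation $\tilde O$ hides powers of logarithms. Norms are Euclidean unless marked.

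DEFINITION 1 (SMALL SPACE). *Let $a\ge1$ be an integer. A metric space $(T,\rho)$ is $(a,n)$-small if, for every $r>0$, it splits into at most $\max\{1,(n/r)^a\}$ parts of diameter at most $r$.*

Smallness passes to subsets and to 1-Lipschitz images. For example, the substrings with the metric $|U\triangle U'|$ are $(2,Cn)$-small, and hence so are their count vectors.

DEFINITION 2 (EXPOSED SYSTEM). *Fix $0\le H<1$. An exposed system of dimension $h$ on a finite metric space $T$ assigns to each $t$ a point $(x_t,z_t)\in\mathbb R^h\times\mathbb R$ and a slope $\theta_t\in[-1,1]^h$ such that, for $y\ne t$,*
$$\|x_y-x_t\|\le\rho(t,y),\qquad G_{ty}(\theta_t)\ge\rho(t,y)^H,$$
*where $G_{ty}(\theta)=z_y-z_t-\theta\cdot(x_y-x_t)$.*

Thus each point wins for its own slope, with a margin. Additive error will correspond to $H=0$ and noise to $H=1/2$.

If the slopes lie in $[-K,K]^h$ and the margin is $\beta\rho^H$, divide $\theta$ and $z$ by $K$, and then multiply $x,z,\rho$ by $(K/\beta)^{1/(1-H)}$. This *rescaling* gives an exposed system and multiplies $n$ by the same factor.

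Fix an exposed system with $h\ge1$ on an $(a,n)$-small space, $n\ge2$. Put $B=[-2,2]^h$ and
$$N_t=\{\theta\in B: G_{ty}(\theta)\ge0\text{ for all }y\}.$$
These convex sets have disjoint interiors, and $N_t$ contains the ball of radius $n^{H-1}$ about $\theta_t$.

John's theorem gives a centered ellipsoid $E_t$ and a point $c_t$ with $c_t+E_t\subseteq N_t\subseteq c_t+hE_t$. Let $w_1\ge\dots\ge w_h$ be its semi-axes. Define the *scales* of $t$ by
$$s_i=w_i^{-1/(1-H)},\qquad\text{so that}\quad w_is_i=s_i^H,\quad c\le s_1\le\dots\le s_h\le Cn.$$
For $\theta_t^0=(\theta_t+c_t)/2$ we have
$$\theta_t^0+\tfrac12E_t\subseteq N_t\subseteq\theta_t^0+2hE_t,\qquad G_{ty}\ge\tfrac12\rho(t,y)^H\ \text{ on }\theta_t^0+\tfrac12E_t\quad(y\neq t).\tag{3}$$

The next two lemmas use *coordinates at $t$*. Translate so that $x_t=0$ and $\theta^0_t=0$, and use the axes $e_1,\dots,e_h$ of $E_t$. Then $G_{ty}(\theta)=b_y-\theta\cdot x_y$. With $\rho_y=\rho(t,y)$, we have $b_t=0$ and $b_y\ge\rho_y^H/2$ for $y\ne t$. Put
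$$\phi(\theta)=\max_y(\theta\cdot x_y-b_y),\qquad V_i=\operatorname{span}(e_i,\dots,e_h),\qquad V_{h+1}=\{0\}.$$
On $B$, the function $\phi$ is nonnegative and vanishes exactly on $N_t$. By (3),
$$\|\theta\|\le2hw_i\quad\text{for }\theta\in N_t\cap V_i.\tag{4}$$

We first show that nearby points play no role for slopes in $V_i$. Let $\eta=(12h)^{-1/(1-H)}$.

LEMMA 1. *If $0<\rho_y\le\eta s_i$, then $b_y\ge6hw_i\rho_y$. Moreover, $y$ does not attain $\phi(\theta)$ for any $\theta\in B\cap V_i$.*

PROOF. We have $b_y\ge\frac12\rho_y(\eta s_i)^{H-1}=6hw_i\rho_y$.

Suppose $y$ attains $\phi(\theta)$. Then $\theta\cdot x_y\ge b_y$, so $K=\|\theta\|/(3hw_i)\ge2$. By (4), $\theta/K$ lies in $B\setminus N_t$. Hence some $y'$ has $\theta\cdot x_{y'}>Kb_{y'}$, which gives
$$3hw_i\rho_{y'}>b_{y'}\ge\tfrac12\rho_{y'}^H.$$
Put $\eta'=(6h)^{-1/(1-H)}\ge2\eta$. It follows that $\rho_{y'}>\eta's_i$ and $b_{y'}\ge3h\eta'w_is_i$. Therefore
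$$\phi(\theta)>(K-1)b_{y'}\ge\tfrac12\eta's_i\|\theta\|\ge\rho_y\|\theta\|.$$
This contradicts $\phi(\theta)=\theta\cdot x_y-b_y$. □

The next lemma says that a point with few winning slopes owns a large territory.

LEMMA 2. *For every $r>0$ there are pairwise disjoint closed sets $\Omega_t\subset\mathbb R^h$ such that $\Omega_t$ lies within distance $r$ of $x_t$ and*
$$\operatorname{vol}\Omega_t\ge c\prod_{i=1}^h\min\{r,s_i(t)\}.$$

PROOF. For $v\in\mathbb R^h$ consider the zero-sum game with payoff
$$\theta\cdot v+\sum_y\lambda_y(z_y-\theta\cdot x_y).$$
The maximizer chooses $\theta\in B$, and the minimizer chooses a probability vector $\lambda$ on $T$. Saddle points exist by the minimax theorem. We construct $\Omega_t$ so that, for $v\in\Omega_t$, every saddle point has $\lambda_t>1/2$. This gives disjointness.

In coordinates at $t$, the payoff is $\theta\cdot v+\sum_y\lambda_y(b_y-\theta\cdot x_y)$, up to a term independent of both players. Let *game $i$* restrict $\theta$ to $B\cap V_i$. Its value is
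$$f_i(v)=\max_{\theta\in B\cap V_i}\bigl(\theta\cdot v-\phi(\theta)\bigr).$$
This is a continuous convex function of $v_i,\dots,v_h$, and $f_{h+1}=0$. Choosing $\theta=\pm w_ie_i/2$, and then exchanging minimum and maximum, gives
$$f_i(v)\ge\tfrac12w_i|v_i|,\qquad\min_{v_i}f_i(v)=f_{i+1}(v).\tag{5}$$
Put $\alpha=\eta/(7h^2)$ and $\beta_i=\alpha w_i\min\{r,s_i\}\le\alpha s_i^H$. Define
$$\Omega^i=\{v: f_l(v)-f_{l+1}(v)\le\beta_l\text{ for }i\le l\le h\},\qquad\Omega_t=\Omega^1.$$

*Claim.* If $v\in\Omega^i$, every saddle point $(\theta,\lambda)$ of game $i$ has $\lambda_t>1/2$.

The vector $\lambda$ is supported on the points attaining $\phi(\theta)$. So the claim also gives $\theta\in N_t$ and $f_i(v)=\theta\cdot v$.

We use downward induction. For $i=h+1$ we have $\theta=0$ and $\lambda_t=1$. Let $i\le h$. By Lemma 1, points with $0<\rho_y\le\eta s_i$ have no weight.

For $i\le l\le h$, take the slope $\theta'$ of a saddle point of game $l+1$. By induction, $\theta'\in N_t\cap V_{l+1}$ and $f_{l+1}(v)=\theta'\cdot v$. Playing $\theta'$ against $\lambda$ gives
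$$\sum_y\lambda_y(b_y-\theta'\cdot x_y)\le f_i(v)-f_{l+1}(v)\le h\alpha s_l^H.$$
Every term on the left is nonnegative. Consider the points with $\eta s_l<\rho_y\le\eta s_{l+1}$, where $s_{h+1}=\infty$. By (4) and Lemma 1, or because $\theta'=0$ when $l=h$, they satisfy
$$b_y-\theta'\cdot x_y\ge\tfrac23b_y\ge\tfrac13\eta s_l^H.$$
Their total weight is thus at most $3h\alpha/\eta$. Summing over $l$ gives $1-\lambda_t\le3/7$, which proves the claim.

*Volume.* Fix $v_{i+1},\dots,v_h$ satisfying the conditions of $\Omega^{i+1}$. Start at a point $v^*$ that minimizes $f_i$ over $v_i$. By (5), we can move to $v=v^*+\tau e_i$, $\tau>0$, with $f_i(v)=f_i(v^*)+\beta_i$, and the whole segment lies in $\Omega^i$.

Let $\theta\in N_t\cap V_i$ be the slope supplied by the claim at $v$. Since $f_i(v^*)\ge\theta\cdot v^*$,
$$\beta_i\le\theta\cdot(v-v^*)\le2hw_i\tau.$$
Hence $\tau\ge c\min\{r,s_i\}$. Fubini's theorem gives the volume bound.

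*Location.* For $v\in\Omega^1$, (5) gives $|v_i|\le2\sum_{l\ge i}\beta_l/w_i\le2h\alpha r$. Thus $\|v\|\le r$. □

We can now bound the size of an exposed system.

THEOREM 1. *An exposed system of dimension $h$ on an $(a,n)$-small space, $n\ge2$, has at most $Cn^{\gamma_\kappa(a,h)}\log n$ points, where $\kappa=2-H$.*

PROOF. Let $m=|T|$. We use induction on $h$. If $h=0$, then $m\le1$.

Suppose $1\le h<a$. Lemma 2 with $r=Cn$ gives $\sum_t\prod_is_i(t)\le Cn^h$. Disjointness of the $N_t$ gives $\sum_t\prod_iw_i(t)\le C$. So some $t$ has both $\prod s_i\le Cn^h/m$ and $\prod w_i\le C/m$. Since $w_i=s_i^{H-1}$, we get $m\le C(n^h/m)^{1-H}$. This is $m\le Cn^{h(1-1/\kappa)}$, as required.

Suppose $h\ge a$. Consider the points with $r\le s_a(t)<2r$, and split them into $C(n/r)^a$ parts of diameter at most $r$. The territories of one part lie in a ball of radius $2r$. Each has volume at least $c\,s_1\cdots s_a\,r^{h-a}$. Hence the sum of $s_1\cdots s_a$ over the part is at most $Cr^a$. Summing over parts and over $O(\log n)$ dyadic values of $r$,
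$$\sum_ts_1(t)\cdots s_a(t)\le Cn^a\log n.$$
So at least half of the points satisfy
$$w_1\cdots w_a\ge c\left(\frac{m}{n^a\log n}\right)^{1-H}.\tag{6}$$

Return to the original coordinates. Choose uniformly a set $I$ of $a$ coordinates and a vector $\xi\in[-2,2]^I$. Say that $t$ *survives* if some slope in $\theta_t^0+E_t/2$ agrees with $\xi$ on $I$. By the Cauchy–Binet formula, some coordinate projection of $E_t$ has $a$-dimensional volume at least $cw_1\cdots w_a$. Thus $t$ survives with probability at least $cw_1\cdots w_a$.

For each survivor, replace $z_t$ by $z_t-\xi\cdot(x_t)_I$ and delete the coordinates in $I$. By (3) and a constant rescaling, the survivors form an exposed system of dimension $h-a$. Induction and (6) give
$$m\left(\frac{m}{n^a\log n}\right)^{1-H}\le Cn^{\gamma_\kappa(a,h-a)}\log n.$$
The result follows because (2) gives $\kappa\gamma_\kappa(a,h)=a(\kappa-1)+\gamma_\kappa(a,h-a)$. □

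COROLLARY 1. *Let $T$ be finite and $(a,n)$-small, and let $Y:T\to\mathbb R^k$ be 1-Lipschitz. Suppose each $t$ has a unit vector $u_t$ with $u_t\cdot(Y_t-Y_y)\ge\beta\rho(t,y)^H$ for all $y\ne t$. Then*
$$|T|\le C\nu^{\gamma_{2-H}(a,k-1)}\log\nu,\qquad\nu=2+n\beta^{-1/(1-H)}.$$

PROOF. Form $2k$ classes according to the position and sign of an entry of $u_t$ of largest absolute value. Within a class, permute and reflect the coordinates so that $u_t/\|u_t\|_\infty=(\theta_t,-1)$. Rescale and apply Theorem 1. □

## 4. THE PRUNING ALGORITHM

A subset $T$ of $Z\subset\mathbb R^k$ is a *$\Delta$-kernel* if every point of $Z$ is within $\Delta$ of the convex hull of $T$. Maximizing a convex $K$-Lipschitz function over $T$ instead of $Z$ loses at most $K\Delta$.

Algorithm 1 deletes points that lie close to the hull of a few others, called their *witnesses*. The witnesses of a deleted point survive that round, which limits the accumulated error.

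**Algorithm 1** Computing a $\Delta$-kernel of $Z$

1. $T\leftarrow$ a maximal subset of $Z$ with pairwise distances greater than $\Delta/2$
2. $J\leftarrow\lceil(4k+6)\ln(2|T|)\rceil$ and $\beta\leftarrow\Delta/(2J)$
3. **repeat** lines 4–6 $J$ times
4. &emsp; $W\leftarrow$ the points of $T$ within $\beta$ of the hull of at most $k+1$ other points of $T$; fix such witnesses for each
5. &emsp; join each point of $W$ to its witnesses in $W$
6. &emsp; delete from $T$ an independent set of this graph of size at least $|W|/(2k+3)$
7. **return** $T$

The graph has average degree at most $2k+2$, so the minimum-degree greedy rule carries out line 6. For finite rational input, the algorithm takes polynomial time and stores a constant number of values per point.

## 5. ANALYSIS OF THE NUMBER OF CANDIDATES

THEOREM 2. *If $Z\subset\mathbb R^k$ is $(a,n)$-small and $\Delta>0$, Algorithm 1 returns a $\Delta$-kernel of size $O(\nu^{\gamma_2(a,k-1)}\log^{a+1}\nu)$, where $\nu=2+n/\Delta$.*

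PROOF. Line 1 moves the hull by at most $\Delta/2$, and each round moves it by at most $\beta$. So the output is a $\Delta$-kernel. After line 1 we have $|T|\le(2\nu)^a$, and hence $J=O(\log\nu)$.

By Carathéodory's theorem, a point of $T\setminus W$ is farther than $\beta$ from the hull of all other points of $T$. A unit vector therefore separates it from them with margin $\beta$. Corollary 1 with $H=0$ gives
$$|T\setminus W|\le m_0:=C(\nu\log\nu)^{\gamma_2(a,k-1)}\log\nu.$$
While $|T|>2m_0$, each round deletes at least a fraction $1/(4k+6)$ of $T$. This cannot last for $J$ rounds. □

The function $F_P$ is convex on the nonnegative orthant, with $F_P(0)=0$. Its Lipschitz constant is $O(1/\min_ip_i)$. Theorem 2, with error $c\Delta$, therefore solves Problem 2 with $\tilde O((n/\Delta)^{\gamma_2(2,k-1)})$ substrings.

### 5.1 Strings from a Noisy Source

For Problem 1, keep one substring for each vertex of the hull of all count vectors. A vertex need not win with any margin. We show that noise makes winning with a margin almost as likely as winning at all.

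THEOREM 3. *For every noisy source, the hull of the count vectors of all substrings has $\tilde O(n^{\gamma_{3/2}(2,k-1)})$ vertices in expectation.*

PROOF. Assume $n$ is large. Put $r_0=\lceil\ln^6n\rceil$ and $\beta=\sigma^2/(4\sqrt k\ln n)$. The whole string and the substrings shorter than $r_0$ give only polylogarithmically many count vectors. Group the remaining substrings into dyadic classes by length.

Call $U$ *robust* if some unit vector $u$ satisfies
$$u\cdot(Y(U)-Y(U'))\ge\beta\sqrt{|U\triangle U'|}$$
for every $U'$ in its class with $|U\triangle U'|\ge r_0$. Only $O(r_0^2)$ substrings are closer to $U$ than $r_0$. Thin the robust substrings of each class to an $r_0$-separated set and apply Corollary 1 with $H=1/2$. This shows that every string has $\tilde O(n^{\gamma_{3/2}(2,k-1)})$ robust substrings. It now suffices to prove, for each fixed $U$, that
$$\Pr[Y(U)\text{ is a vertex}]\le C\left(\Pr[U\text{ is robust}]+n^{-2}\right).\tag{7}$$

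If $Y(U)$ is a vertex, then $U$ maximizes $u\cdot Y$ for a unit vector $u$. Since $1<|U|<n$, the entries of $u$ are neither all positive nor all negative. Hence $u_b-u_{b'}\ge k^{-1/2}$ for some letters $b,b'$. Fix this pair, and let $\mathcal A$ be the event that such a $u$ exists.

Let $d_i\ge1$ be the distance from position $i$ to the nearer boundary of $U$, where positions adjacent to a boundary have $d_i=1$. Put $\epsilon_i=\sigma/(\sqrt{d_i}\ln n)$. Obtain $S'$ from $S$ by the following switches, each made independently with probability $\epsilon_i$:

- inside $U$, change $b'$ to $b$;
- outside $U$, change $b$ to $b'$.

A switch in $U\triangle U'$ raises $u\cdot(Y(U)-Y(U'))$ by at least $k^{-1/2}$. Other switches leave it unchanged.

Let $U'$ be in the class of $U$, with $D=|U\triangle U'|\ge r_0$. Then $U\triangle U'$ contains a run of at least $D/4$ positions adjacent to a boundary of $U$. If the two substrings are disjoint, the run is $U$ itself. The expected number of switches in the run is at least $\sigma^2\sqrt D/(2\ln n)$. By Chernoff's bound, with probability at least $1-n^{-2}$, at least half this many occur for every such $U'$. Consequently,
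$$\Pr[\mathcal A]\le\Pr[U\text{ is robust in }S']+n^{-2}.\tag{8}$$

The law of $S'$ has density $\prod_i(1+\xi_i)$ with respect to that of $S$. Here the $\xi_i$ are independent and centered, and $|\xi_i|\le\epsilon_i/\sigma$. Since $\sum_i1/d_i\le4(1+\ln n)$, Hoeffding's lemma with $p=\ln n$ gives
$$\mathbb E\prod_i(1+\xi_i)^p\le\exp\Bigl(\frac{p^2}{2\sigma^2}\sum_i\epsilon_i^2\Bigr)\le e^{4p}.$$
By Hölder's inequality, every set $\mathcal E$ of strings satisfies
$$\Pr[S'\in\mathcal E]\le e^4\Pr[S\in\mathcal E]^{1-1/p}\le e^6\max\{\Pr[S\in\mathcal E],n^{-2}\}.$$
Insert this in (8) and sum over $b,b'$ to obtain (7). □

The bound is uniform over sources. By conditioning, it also holds for hidden Markov sources whose emission probabilities are at least $\sigma$.

### 5.2 Matching Lower Bounds

We first construct a path with many exposed points, using each coordinate on a different range of distances. We then turn the path into a string.

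Let $h=k-1$ and $\kappa=2-H$. For $v=(x,z)\in\mathbb R^h\times\mathbb R$, call $\tau(v)=\sum_ix_i$ its *time*, and put $\Lambda_\theta(v)=\theta\cdot x-z$. Fix $0<\epsilon\le1$, integers $1\le\omega\le L$, and $d\ge0$ of the $x$-coordinates, numbered here $1,\dots,d$. Define
$$s_i=\left\lceil\omega(L/\omega)^{\kappa^{i-d-1}}\right\rceil\quad(i\le d+1),\qquad M_i=\left\lceil\frac{s_{i+1}}{4hs_i}\right\rceil\quad(i\le d).$$
For integers $0\le j_i<M_i$, define a *node* and its slope by
$$x_i=s_ij_i,\qquad z=\frac\epsilon2\sum_i\frac{s_ij_i^2}{M_i},\qquad\theta_i=\frac{\epsilon j_i}{M_i}.$$
The other coordinates of $x$ are zero. There are $\prod_iM_i\ge c(L/\omega)^{1-\kappa^{-d}}$ nodes, and their times are integers in $[0,L/4]$.

Suppose $i$ is the highest index at which two nodes differ, and they differ there by $J\ge1$. The lower indices contribute at most $s_i/4$ to the distance. So the time difference $D$ satisfies
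$$\tfrac34Js_i\le D\le\tfrac54Js_i,\qquad\|x-x'\|_1\le2D,\qquad|z-z'|\le2D.\tag{9}$$
In particular, node times are at least $3\omega/4$ apart.

Choose a set of *kept* nodes that includes the first and the last. Interpolate all nodes linearly in time. Then add to the $z$-coordinate five times the time distance to the nearest kept node. Call the resulting path $\pi$ a *block*. Its velocity has $\ell_1$-norm at most 9. Put
$$\psi(D)=\min\{D,\omega^{1-H}D^H\}.$$

LEMMA 3. *Let $\theta\in[0,\epsilon]^h$ extend the slope of a node $v$, and let $D=|t-\tau(v)|$. Then*
$$\Lambda_\theta(v-\pi(t))\ge c\left(\psi(D)+D^2/L\right),$$
*where $c$ may depend on $\epsilon$. If $v$ is not kept, $\psi(D)$ can be replaced by $\omega$.*

PROOF. Take another node $v'$ at time distance $D_2$ from $v$, with $i,J$ as in (9). We have $s_iM_i\le s_{i+1}\le\min\{L,2\omega(s_i/\omega)^\kappa\}$. Hence
$$\Lambda_\theta(v-v')=\frac\epsilon2\sum_l\frac{s_l(j_l-j_l')^2}{M_l}\ge\frac{\epsilon(Js_i)^2}{2s_{i+1}}\ge c\left(\omega^{1-H}D_2^H+D_2^2/L\right).$$

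Now let $v'$ be the kept node nearest to time $t$, at distance $D_1$. By (9), $\Lambda_\theta$ changes at rate at most 4 along the linear interpolation. The added height therefore gives $\Lambda_\theta(v'-\pi(t))\ge D_1$.

Add the two bounds, omitting the first if $v'=v$, and use $D_1+D_2\ge D$. If $v$ is not kept, then also $D_2\ge3\omega/4$. □

Fix distinct distributions $P^*,q^*$ with all entries above $\sigma$. Let $g=\nabla F_{P^*}(q^*)$ and $\mu=(P^*+q^*)/2$. Differentiating (1) gives $g\cdot q^*=-g\cdot P^*>0$, so $g\cdot\mu=0$.

Choose a basis $f_2,\dots,f_h$ of $\mathbf1^\perp\cap g^\perp$, and $f_0\in\mathbf1^\perp$ with $g\cdot f_0=-1$. Define the invertible linear map
$$Av=\tau(v)\mu+\delta(x_2f_2+\dots+x_hf_h+zf_0).$$
For a small constant $\delta>0$, each increment $A(\pi(t)-\pi(t-1))$ is a distribution with entries at least $\sigma$. A block thus prescribes a sequence of letter distributions.

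Define $u_\theta$ by $u_\theta\cdot Av=\delta\Lambda_\theta(v)$. Then $u_0=g$. We fix $\epsilon$ so small that every $u_\theta$ is close enough to $g$ for Lemma 5 in the appendix, and $u_\theta\cdot q\ge c$ for $q$ near $q^*$.

Take two blocks on disjoint sets of coordinates, with $L=\lfloor\zeta n\rfloor$ for a small constant $\zeta$. A *schedule* of $n$ distributions has three parts:

1. the first block, in reverse order;
2. $n_0$ copies of a distribution $q$;
3. the second block.

A pair of nodes $v_1,v_2$ defines a slope $\theta$ and a *target* substring. The target consists of the middle part, extended by $\tau(v_1)$ positions to the left and $\tau(v_2)$ to the right. Put $Y^*=n_0q+A(v_1+v_2)$. This is the mean count vector of the target if both nodes are kept.

LEMMA 4. *Let $P,q$ be sufficiently close to $P^*,q^*$, and suppose $\nabla F_P(Y^*)=\alpha u_\theta$ with $1/2\le\alpha\le2$. Let a substring have mean count vector $\bar Y$ and endpoints at total distance $D$ from those of the target. If $\zeta$ is small enough, then*
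$$F_P(\bar Y)\le F_P(Y^*)-c\,\psi(D).$$
*If $v_1$ is not kept, $\psi(D)$ can be replaced by $\omega$.*

PROOF. We choose a constant $\zeta'\le1/4$ first, and then $\zeta$ much smaller.

Suppose $D\le\zeta'n$. The Hessian of $F_P$ is $O(1/n)$ between $Y^*$ and $\bar Y$, so
$$F_P(\bar Y)\le F_P(Y^*)-\alpha u_\theta\cdot(Y^*-\bar Y)+CD^2/n.$$
An endpoint displaced by $D'$ contributes at least $c(\psi(D')+D'^2/(\zeta'n))$ to $u_\theta\cdot(Y^*-\bar Y)$. Inside a block this is Lemma 3. In the middle part, apply Lemma 3 at time zero and add $u_\theta\cdot q\ge c$ for each omitted middle position. If $v_1$ is not kept, the left endpoint contributes $\omega$ in place of $\psi(D')$. These constants do not depend on $\zeta'$, so a small $\zeta'$ absorbs the term $CD^2/n$.

Suppose $D>\zeta'n$. Then the substring omits at least $\zeta'n/4$ middle positions. Since $F_P$ is homogeneous and Lipschitz,
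$$F_P(Y^*)-F_P(\bar Y)\ge\tfrac14\zeta'nF_P(q)-CL\ge cn.$$
This implies both statements. □

THEOREM 4. *(a) For large $n$, there is a noisy source for which, with probability at least $1-1/n$, Problem 1 requires $c(n/\ln^2n)^{\gamma_{3/2}(2,k-1)}$ substrings.*

*(b) For $1\le\Delta\le n$, there is a string for which Problem 2 requires $c(n/\Delta)^{\gamma_2(2,k-1)}$ substrings.*

PROOF. Split the $h$ coordinates evenly between the blocks, keep all nodes, and take $q=q^*$. There are at least $c(n/\omega)^{\gamma_\kappa(2,h)}$ targets, at mutual distances at least $3\omega/4$.

For each target, $Y^*/|Y^*|$ is within $C\zeta$ of $q^*$. Lemma 5(a) therefore supplies a null model $P$, with entries above $\sigma$, to which Lemma 4 applies. It suffices to show that every acceptable answer for $P$ has $D<\omega/4$. Distinct targets then need distinct substrings.

(a) Take $H=1/2$ and $\omega=\lceil\ln^2n\rceil$, and draw the letters from the schedule. By Hoeffding's inequality, with probability at least $1-1/n$, the count vector of every interval of length $l$ is within $C\sqrt{l\ln n}$ of its mean.

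Write the noise of the target as $\xi$ and that of a competitor as $\xi+\xi'$. Then $\|\xi\|\le C\sqrt{n\ln n}$ and $\|\xi'\|\le C\sqrt{D\ln n}$. For $D\le n/4$, the gradient and Hessian bounds show that noise changes the difference of their values by at most
$$C\|\xi'\|+C\|\xi\|D/n\le C\sqrt{D\ln n}.$$
For larger $D$, the Lipschitz bound gives the same estimate. When $D\ge\omega/4$, this is less than $c\psi(D)$, so the competitor is not an MSS.

(b) Take $H=0$ and $\omega=K\Delta$ for a large constant integer $K$. We may assume $\omega\le L$, since otherwise the claim is trivial. By Tijdeman's theorem [19], any sequence of distributions can be rounded to a string whose prefix counts are within 1 of their means in every coordinate. This changes all values by at most $C$. A substring with $D\ge\omega/4$ thus falls short of the target by at least $cK\Delta-C>\Delta$. □

## 6. OTHER VARIANTS OF THE PROBLEM

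### 6.1 General Scan Regions

Extensions to grids and graphs were proposed in [18]. Our kernel bound holds for any family of regions of bounded VC dimension. For example, rectangles in a grid have $a\le4$, and unions of $j$ substrings have $a\le2j$.

THEOREM 5. *Let $n$ items be labeled with $k$ letters, and let a family of regions have VC dimension at most $a$. For $1\le\Delta\le n$, the count vectors of the regions have a $\Delta$-kernel of size $\tilde O((n/\Delta)^{\gamma_2(a,k-1)})$. For every $a$ and $k$, some such family requires $c(n/\Delta)^{\gamma_2(a,k-1)}$ points. In particular, the exponent in Theorem 2 is optimal.*

PROOF. By Haussler's theorem [12], a subfamily whose symmetric differences have size at least $r\le n$ has $O((n/r)^a)$ members. So the family is $(a,Cn)$-small, and Theorem 2 applies.

For the lower bound, split the $h$ coordinates evenly among $a$ blocks. Take $H=0$, $L=\lfloor n/a\rfloor$ and $\omega=K\Delta\le L$. Round the blocks to strings, and pad with unused items. A region is a union of one prefix from each block. Two positions of one block cannot be shattered, so the VC dimension is at most $a$.

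Each $a$-tuple of nodes defines a slope $\theta$. A kernel contains a region whose $u_\theta$-score is within $C\Delta$ of the best. For large $K$, Lemma 3 forces each of its prefixes to end within $\omega/4$ of the corresponding node. Distinct tuples thus need distinct kernel points. □

### 6.2 One Pass over the String

THEOREM 6. *For $1\le\Delta\le n$, Problem 3 has a deterministic solution using $(n/\Delta)^{1-2^{1-k}}\log^{O(1)}n$ bits. Every randomized solution with success probability $2/3$ needs $\Omega((n/\Delta)^{1-2^{1-k}})$ bits.*

PROOF. The prefix count vectors $Z_0,\dots,Z_n$ form a $(1,2n)$-small set. Store one kernel for each interval in the binary decomposition of the indices read so far. When two intervals merge, apply Algorithm 1 to the union of their kernels, with error $c\Delta/\log(2n)$. The errors add up to at most $c\Delta$, and Theorem 2 bounds the memory.

At time $j$, evaluate $F_P(Z_j-Z_i)$ for every stored $Z_i$ and update a running maximum. Convexity and the Lipschitz bound show that it stays within $\Delta$ of $X^2_{max}$.

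For the lower bound we use the index problem. Alice has $m$ bits and sends one message. Bob must recover the bit of his choice with probability $2/3$. This requires $\Omega(m)$ bits [14].

Use Section 5.2 with $P^*=P$, a sufficiently small $\sigma$, $H=0$ and $\omega=K\Delta\le L$. The first block gets all $h$ coordinates, and the second is empty. Alice's bits decide which of the nodes, other than the first and last, are kept. She feeds the rounded, reversed block to the algorithm and sends its memory.

To test a node $v$ with slope $\theta$, Bob takes $q_\theta$ with $\nabla F_P(q_\theta)=\alpha u_\theta$ from Lemma 5(b). He appends a rounded middle part with distribution
$$q=\frac{(n_0+\tau(v))q_\theta-Av}{n_0}.$$
This is within $C\zeta$ of $q_\theta$, and it makes $Y^*$ proportional to $q_\theta$.

If $v$ is kept, then $X^2_{max}\ge F_P(Y^*)-C$. Otherwise, Lemma 4 gives $X^2_{max}\le F_P(Y^*)-cK\Delta+C$. Bob knows $Y^*$, so for large $K$ the estimate reveals the bit. The number of nodes is $\Omega((n/\Delta)^{1-2^{-h}})$. □

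## 7. CONCLUSIONS AND FUTURE WORK

The number of candidates for the most significant substring is governed by three quantities: the alphabet size, the number of free endpoints, and the growth of the winning margin with distance. Formula (2) combines them and gives the sharp exponent in each of our problems.

We have not determined the exact number of candidates for worst-case strings without noise, where winning margins can be very small. Nor have we shown that the candidates can be listed in time close to the input plus output size. The correct logarithmic factors, and the case of alphabets that grow with $n$, also remain open.

## APPENDIX

LEMMA 5. *Let $P^*\ne q^*$ be positive distributions, let $g=\nabla F_{P^*}(q^*)$, and fix neighborhoods of $P^*$ and $q^*$. For all $u$ sufficiently close to $g$, the equation $\nabla F_P(q)=\alpha u$ can be solved within these neighborhoods, with $1/2\le\alpha\le2$:*

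*(a) for $P$, given any $q$ sufficiently close to $q^*$;*

*(b) for $q$, given $P=P^*$.*

PROOF. Put $r_i=q_i/p_i$. Then
$$\nabla F_P(q)=2r-(q\cdot r+1)\mathbf1=\mathcal L(r-\mathbf1),\qquad\mathcal Lv=2v-(q\cdot v)\mathbf1,$$
and $\mathcal L$ is invertible. By the implicit function theorem, it suffices to check at $(P^*,q^*)$ that $g$ and the derivatives in the free distribution span $\mathbb R^k$.

(a) As $P$ varies, $r$ ranges over the hypersurface $\sum_iq_i/r_i=1$. The vector $r-\mathbf1$ is not tangent to it, because
$$\sum_i\frac{q_i(r_i-1)}{r_i^2}=1-\sum_i\frac{p_i^2}{q_i}<0.$$
Applying $\mathcal L$ gives the required span.

(b) The derivative in a direction $v\in\mathbf1^\perp$ has entries $2v_i/p_i-2r\cdot v$. It is orthogonal to $q$ and vanishes only for $v=0$. These derivatives therefore span $q^\perp$, while $g\cdot q=F_P(q)>0$. □
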